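\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{them}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\bone}{\mathbf 1}
\newcommand{\bh}{\mathbf h}
\newcommand{\bH}{\mathbf H}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\app}[2]{\setcounter{equation}{0}\setcounter{subsection}{0}%
\renewcommand{\theequation}{#1.\arabic{equation}}%
\renewcommand{\thesubsection}{#1.\arabic{subsection}}%
\section*{Appendix #1: #2}}

\title{The exact cost of pooling responses in additive regression:\\ a bin-packing law}
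\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is lost when an additive regression function is estimated from optimally pooled responses. There are $N$ specimens and $J=N^{\beta+o(1)}$ assays, each specimen may enter at most $a$ pools, and pools may depend on all covariates and all earlier assay results. The errors are Gaussian, the components lie in periodic Sobolev balls of orders $s_1,\ldots,s_d>1/2$, and the covariates have a positive Lipschitz density with uniform margins. Give covariate $\ell$ the size $1/(2s_\ell+1)$, and suppose that $\beta$ exceeds every size and is not the total size of a set of covariates. When $J\log N=o(N)$, the attainable vectors of asymptotic minimax efficiencies form the convex hull of the indicators of those sets of covariates that can be packed into $a$ bins of capacity $\beta$. For disjoint pools we also find the region when $J$ is proportional to $N$. With $N/c$ assays and $c>1$ fixed, disjoint pooling can match individual testing if and only if the sizes sum to less than one. For components of smoothness two, this means at most four covariates.
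\end{abstract}

\section{Introduction}
In many biomarker studies the assay is the expensive step, while covariates such as age and body mass index are on file for every participant. Mixing specimens and assaying the mixtures then saves money, at the price of observing only averages of the responses. An investigator planning such a study needs to know which specimens to mix, and how much accuracy the best choice gives up relative to testing everyone. This article answers both questions, asymptotically, for nonparametric additive regression.

Several regression methods are available once the pools have been formed. In semiparametric settings, \citet{LW} treated a single-index model and \citet{MW} an additive partially linear model. In the nonparametric setting, \citet{WMLH} constructed three local polynomial estimators for a scalar covariate. They showed that under homogeneous pooling, in which the sorted specimens are cut into consecutive pools of a fixed size, one of these estimators has the same leading bias and variance as its counterpart based on individual responses. Pooling is thus asymptotically free with one covariate. That finding is our starting point. It has no immediate analogue with several covariates, because specimens cannot be sorted on all of them at once. Yet with individual responses, each component of an additive model can be estimated to first order as well as if the others were known \citep{HKM}.

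Work on the design of pools has mostly proposed or compared particular rules. \citet{Ma} studied pooling by rank in linear regression, \citet{Mitchell} proposed $k$-means clustering of the covariates, and \citet{DH} analyzed homogeneous pools for binary responses. For linear and generalized linear models, \citet{JFM} formed pools adaptively and \citet{AMSR} related the choice of pools to clustering objectives. Closest to our construction is the observation of \citet{CFKM} that an additive model with categorical covariates can be fitted without loss if the sample is aggregated once for each component. This may use a specimen as many times as there are components, whereas a physical specimen yields only a few aliquots, a constraint familiar from group testing \citep{GGJZ}. We know of no earlier result giving the best accuracy over all pooling designs in additive regression.

In this article, $N$ specimens are available, $J$ assays are allowed, and each specimen can be divided into $a$ aliquots. The pools may overlap, have any sizes, and be chosen sequentially. A component of smoothness $s_\ell$ has to be resolved at the scale $N^{-\alpha_\ell}$, where $\alpha_\ell=1/(2s_\ell+1)$. With $J=N^\beta$ assays, one aliquot can therefore be pooled homogeneously on a set of covariates whose $\alpha_\ell$ sum to less than $\beta$. Our main result is that the best one can do is to pack covariates into aliquots in this way and to divide the sample among different packings. The result is exact at the level of the minimax constant. It holds under conditions (C1)--(C3) below, when $\beta>\max_\ell\alpha_\ell$ avoids finitely many critical values, and, if $a\ge2$, when $J\log N=o(N)$. Section~\ref{s:model} describes the model and the designs. Section~\ref{s:est} presents the proposed design and estimator, and Section~\ref{s:main} compares them with all competitors. Section~\ref{s:disc} discusses what remains open. Proofs are in the appendices.

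\section{Additive regression with pooled responses}\label{s:model}
\subsection{The model}
Write $[n]=\{1,\ldots,n\}$. Individual $i\in[N]$ has observed covariates $X_i=(X_{i1},\ldots,X_{id})$ and an unobserved response
\begin{equation}
Y_i=\mu+\sum_{\ell=1}^d m_\ell(X_{i\ell})+\varepsilon_i ,
\end{equation}
where $d$ is fixed and $\mu\in\mathbb R$. For $q\ge1$ let $\varphi_{2q-1}(t)=\sqrt2\cos(2\pi qt)$ and $\varphi_{2q}(t)=\sqrt2\sin(2\pi qt)$, and put $\omega_k=2\pi\lceil k/2\rceil$. We assume the following throughout.
\begin{itemize}
\item[(C1)] $m_\ell=\sum_{k\ge1}\theta_{\ell k}\varphi_k$ with $\sum_k\omega_k^{2s_\ell}\theta_{\ell k}^2\le Q_\ell$, where $s_\ell>1/2$ and $Q_\ell>0$.
\item[(C2)] The $X_i$ are independent with a common density $f$ on $[0,1]^d$ that is Lipschitz, is bounded away from zero, and has uniform margins.
\item[(C3)] The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the covariates, with $\sigma>0$.
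\end{itemize}
The constants $s_\ell$, $Q_\ell$ and $\sigma$ are known, but $f$ need not be. Condition (C2) puts each covariate on its quantile scale and allows the covariates to be dependent.

\subsection{Pooling designs and their efficiency}
Fix an integer $a\ge1$, and let $J=J_N\in[N]$ satisfy $J/N\to\kappa\in[0,1]$. A \emph{design} chooses pools $G_1,\ldots,G_J\subset[N]$ one after another, with each individual in at most $a$ of them. A nonempty pool returns
\[
Z_j=|G_j|^{-1}\sum_{i\in G_j}Y_i ,
\]
and an empty pool is an unused assay. The choice of $G_j$ may depend on $X_1,\ldots,X_N$, on $Z_1,\ldots,Z_{j-1}$, and on independent randomization. The case $a=1$ is that of disjoint pools, which includes random and homogeneous pooling.

Let $\alpha_\ell=1/(2s_\ell+1)$, and let
\begin{equation}
\rho_\ell(n)=\{Q_\ell(2s_\ell+1)\}^{\alpha_\ell}\left\{\frac{s_\ell\,\sigma^2}{\pi(s_\ell+1)\,n}\right\}^{1-\alpha_\ell}
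\end{equation}
be the asymptotic minimax risk of \citet{Pinsker} for estimating $m_\ell$ alone from $n$ individual responses. We call $e\in[0,\infty)^d$ \emph{attainable} if one sequence of designs and estimators satisfies
\begin{equation}\label{eq:att}
\limsup_{N\to\infty}\ \frac{\sup_m E\|\hat m_\ell-m_\ell\|^2}{\rho_\ell(e_\ell N)}\le1\qquad\text{for every $\ell$ with $e_\ell>0$.}
\end{equation}
Here $\|\cdot\|$ is the norm of $L_2[0,1]$, and the supremum is over $\mu$ and all components obeying (C1). Thus the pooled study is worth at least $e_\ell N$ individual assays for component $\ell$. Pooling is \emph{lossless} if $\bone=(1,\ldots,1)$ is attainable.

\section{Estimation under packed pooling}\label{s:est}
\subsection{The packed design}
Put $K_\ell=N^{\alpha_\ell}$, and $K_R=\prod_{\ell\in R}K_\ell$ for $R\subset[d]$. Define
\[
\cR_-=\{R: K_R/J\to0\},\qquad \cR_+=\{R: K_R/J\text{ does not tend to }\infty\}.
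\]
Let $\cS_-$ consist of all unions $R_1\cup\cdots\cup R_a$ of members of $\cR_-$, and define $\cS_+$ from $\cR_+$ in the same way. All four families are closed under taking subsets. In this section we assume that $\cR_-$ contains every singleton.

Choose odd integers $L_\ell\le K_\ell\log N$ such that $L_\ell/K_\ell\to\infty$ slowly enough to ensure
\[
J_1:=2^d a\max_{R\in\cR_-}\prod_{\ell\in R}L_\ell=o(J).
\]
Cut the range of covariate $\ell$ into $L_\ell$ equal intervals. Given a probability vector $(q_S)_{S\in\cS_-}$, the packed design has three steps.
\begin{enumerate}
\item Assay the first $J-J_1$ specimens individually.
\item Without looking at the data, divide the other specimens into cohorts indexed by $S\in\cS_-$, in proportions $q_S$ up to rounding.
\item In cohort $S=R_1\cup\cdots\cup R_a$, for each $j\in[a]$, pool the $j$th aliquots of those individuals whose covariates in $R_j$ all fall in the same intervals.
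\end{enumerate}
This uses at most $J$ assays, and no pool depends on an assay result.

\subsection{The estimator}
Let $\chi_{i\ell}=1$ if individual $i$ is assayed individually or belongs to a cohort $S\ni\ell$, and let $\chi_{i\ell}=0$ otherwise. Then
\begin{equation}\label{eq:e}
e_{\ell N}:=N^{-1}\sum_i\chi_{i\ell}\ \longrightarrow\ e_\ell=\kappa+(1-\kappa)\sum_{S\ni\ell}q_S ,
\end{equation}
and we suppose that every $e_\ell$ is positive. The assays reveal $\sum_iY_i$. They also reveal $\sum_i\chi_{i\ell}\psi(X_{i\ell})Y_i$ for every step function $\psi$ on the $L_\ell$ intervals.

For $1\le k<L_\ell$, let $\psi_{\ell k}$ be the step function whose value on the interval with midpoint $t$ is $\varphi_k(t)/c_{\ell k}$, where
\[
c_{\ell k}=\frac{\sin\{\omega_k/(2L_\ell)\}}{\omega_k/(2L_\ell)}\in[2/\pi,1].
\]
Let $\bx_i$ be the vector with entries $1$ and $\varphi_k(X_{i\ell})$, for $\ell\in[d]$ and $1\le k<L_\ell$. Let $\bz_i$ have the corresponding entries $1$ and $\chi_{i\ell}\psi_{\ell k}(X_{i\ell})/e_{\ell N}$. We solve the estimating equations $\sum_i\bz_i(Y_i-\bx_i^\T\theta)=0$, that is,
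\begin{equation}
\hat\theta=\hat\bA^{-1}\,N^{-1}\sum_i\bz_iY_i,\qquad \hat\bA=N^{-1}\sum_i\bz_i\bx_i^\T ,
\end{equation}
with $\hat\theta=0$ if $\hat\bA$ is singular. Pinsker's weights for a sample size $n_\ell$ are
\begin{equation}\label{eq:w}
w_{\ell k}=(1-\nu_\ell\omega_k^{s_\ell})_+,\qquad\text{where $\nu_\ell>0$ solves}\quad \frac{\sigma^2}{n_\ell}\sum_k\omega_k^{s_\ell}w_{\ell k}=\nu_\ell Q_\ell .
\end{equation}
Taking $n_\ell=e_\ell N$, we define $\hat m_\ell$ as the projection of $\sum_{k<L_\ell} w_{\ell k}\hat\theta_{\ell k}\varphi_k$ on the ball $\{g:\|g\|^2\le Q_\ell\}$. This ball contains $m_\ell$.

\section{Comparisons between different designs}\label{s:main}
\subsection{Asymptotic efficiency}
Let $\bone_S$ be the indicator vector of $S$. With inequalities read coordinatewise, define
\[
\cE_\pm=\Big\{e:\ 0\le e\le\kappa\bone+(1-\kappa)\sum_{S\in\cS_\pm}q_S\bone_S\ \text{ for some probability vector $q$ on $\cS_\pm$}\Big\}.
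\]
The first theorem describes the attainable efficiencies. Appendix A proves part (i), and Appendices B and C prove part (ii).

\begin{them}\label{th:main}
Assume (C1)--(C3).
\begin{itemize}
\item[(i)] If $\max_\ell K_\ell=o(J)$, then every vector in $\cE_-$ is attainable by packed designs.
\item[(ii)] If $a=1$, or if $J\log N=o(N)$, then every attainable vector belongs to $\cE_+$.
\end{itemize}
In particular, let $J=N^{\beta+o(1)}$, where $\beta>\max_\ell\alpha_\ell$ and $\beta\ne\sum_{\ell\in R}\alpha_\ell$ for all $R\subset[d]$. Then $\cS_-=\cS_+$ is the family of sets $S$ for which items of sizes $\alpha_\ell$, $\ell\in S$, can be packed into $a$ bins of capacity $\beta$. Under the condition in (ii), the set of attainable vectors is exactly $\cE_-=\cE_+$.
\end{them}

For $a=1$ and $J=N$ the region is $[0,1]^d$, so $\bone$ is indeed the efficiency of testing everyone. The second theorem, proved in Appendix D, gives the minimax risk for equally smooth components and the number of assays needed for lossless pooling.

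\begin{them}\label{th:cor}
Assume (C1)--(C3).
\begin{itemize}
\item[(i)] Let $s_\ell=s$ and $Q_\ell=Q$ for all $\ell$. Suppose that $N^{r/(2s+1)}=o(J)$ and $J=o(N^{(r+1)/(2s+1)})$ for an integer $r\ge1$, and that $a=1$ or $J\log N=o(N)$. Then, with the infimum over all designs and estimators,
\[
\inf\,\sup_m\sum_{\ell=1}^dE\|\hat m_\ell-m_\ell\|^2=\{1+o(1)\}\,d\,\rho_1(e^*N),\qquad e^*=\kappa+(1-\kappa)\min\Big(1,\frac{ar}{d}\Big).
\]
\item[(ii)] If $a=1$ and $\kappa<1$, then pooling is lossless if and only if $N^{\alpha_1+\cdots+\alpha_d}=o(J)$.
\item[(iii)] Let $\beta_a$ be the minimum of $\max_j\sum_{\ell\in R_j}\alpha_\ell$ over partitions of $[d]$ into possibly empty sets $R_1,\ldots,R_a$. If $N^{\beta_a}=o(J)$, then pooling is lossless. If $J=o(N^{\beta_a})$ and $J\log N=o(N)$, then every attainable vector has $\sum_\ell e_\ell\le d-1$.
\end{itemize}
\end{them}

\subsection{Further remarks}
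With $d=1$, Theorem~\ref{th:cor}-(ii) is a minimax counterpart of the finding of \citet{WMLH}, and it allows average pool sizes up to $o(N^{1-\alpha_1})$. It also shows where that finding ends. Take $s_\ell=2$ for all $\ell$, disjoint pools, and $J\sim N/c$ with $c>1$. Pooling is lossless for $d\le4$, and no design is lossless for $d\ge5$. In the latter case Theorem~\ref{th:main} places the best common efficiency between
\begin{equation}\label{eq:gap}
\frac1c+\Big(1-\frac1c\Big)\frac4d\qquad\text{and}\qquad\frac1c+\Big(1-\frac1c\Big)\frac5d .
\end{equation}
For large $d$, the best disjoint pooling is therefore little better than assaying $N/c$ specimens and discarding the rest.

Dividing the specimens changes the picture. For $d=8$ components of smoothness two, the threshold exponents in Theorem~\ref{th:cor}-(iii) are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
aliquots $a$ & 1 & 2 & 3 & 4 to 7 & 8\\ \hline
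exponent $\beta_a$ & $8/5$ & $4/5$ & $3/5$ & $2/5$ & $1/5$
\end{tabular}
\end{center}
With one aliquot, no positive fraction of the assays can be saved without loss. With two, slightly more than $N^{4/5}$ assays suffice.

The efficiency is a step function of $\beta$. In the same example with $a=3$, the budgets $N^{0.41}$ and $N^{0.59}$ both give $e^*=3/4$. The second offers a total capacity of $1.77$ against a total size of $1.6$, but the spare capacity cannot be used, because a covariate cannot be split between aliquots. This is the difficult part of Theorem~\ref{th:main}. An estimator may take differences of overlapping pools, and might conceivably resolve a covariate on which no single pool is homogeneous. A design that did so would resemble a locally decodable code. Appendix C combines the sampling argument of \citet{KT} for such codes with an induction that converts any such design into a packing.

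Finally, part (ii) of Theorem~\ref{th:main} covers sequential designs, while part (i) uses a single batch of assays. Wherever the two regions agree, choosing pools in the light of earlier results gains nothing to first order.

\section{Discussion}\label{s:disc}
For additive regression, we have reduced the choice among all pooling designs to a finite packing problem and obtained the exact asymptotic cost of pooling. Two ranges of budgets are not fully settled. At a critical budget, where $J$ is of the same order as some $K_R$, the regions $\cE_-$ and $\cE_+$ can differ, as in \eqref{eq:gap}. There we determine when disjoint pooling is lossless, but not the size of the loss. For $a\ge2$, the converse does not cover budgets of order $N/\log N$ or larger.

The results are first-order statements for fixed $d$, and we have not studied how large $N$ must be for the steps to become visible. We have also assumed, as \citet{WMLH} did, that an assay returns the pool average exactly. Independent assay error with a known distribution leaves the converse valid, since a design could simulate that error, but it would change what is attainable. Finding the efficiency region under assay error, or for models with interactions, is a natural next problem.

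\app{A}{Proof of Theorem 1-(i)}
\subsection{Notation and preliminary results}
In all appendices $N$ is large, and $C$ denotes constants that do not depend on $N$, the design or the regression function. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Let $n_\ell$ be a fixed positive multiple of $N$ and put $v_\ell=\sigma^2/n_\ell$. The weights \eqref{eq:w} satisfy
\begin{equation}\label{eq:pin}
\nu_\ell\asymp K_\ell^{-s_\ell},\quad v_\ell\sum_kw_{\ell k}^2+Q_\ell\nu_\ell^2=v_\ell\sum_kw_{\ell k}\sim\rho_\ell(n_\ell),\quad v_\ell\sum_kw_{\ell k}^2\sim(1-\alpha_\ell)\rho_\ell(n_\ell).
\end{equation}
The identity follows from \eqref{eq:w}, and the other relations follow by Riemann sums; see \citet[Chapter 3]{Tsy}. In particular, $w_{\ell k}=0$ for $k>CK_\ell$, and $\sum_kw_{\ell k}^2\asymp K_\ell$.

The average of $\varphi_k$ over one of the $L_\ell$ intervals is $c_{\ell k}$ times its value at the midpoint. Since $L_\ell$ is odd, $1,\varphi_1,\ldots,\varphi_{L_\ell-1}$ are orthonormal for the uniform distribution on the midpoints. Hence $1$ and the $\psi_{\ell k}$ form an orthogonal basis of the step functions, with
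\begin{equation}\label{eq:bi}
\|\psi_{\ell k}\|=1/c_{\ell k}\le\pi/2,\qquad\langle\psi_{\ell k},\varphi_{k'}\rangle=I(k=k')\quad(1\le k,k'<L_\ell).
\end{equation}
The map $D_\ell g=(\langle\psi_{\ell k}-\varphi_k,g\rangle)_{1\le k<L_\ell}$ has norm at most $1+\pi/2$ and annihilates $1,\varphi_1,\ldots,\varphi_{L_\ell-1}$. Therefore
\begin{equation}\label{eq:D}
\|D_\ell g\|^2\le C\sum_{k\ge L_\ell}\langle g,\varphi_k\rangle^2 .
\end{equation}

\subsection{The matrix $\hat\bA$}
Let $\Gamma=E(\bx_1\bx_1^\T)$, and let $f_{\ell\ell'}$ be the bivariate margins of $f$. The entries of $\bx_1$ are orthonormal functions on $[0,1]^d$, so the eigenvalues of $\Gamma$ are at least $\min f$. By Bessel's inequality, $\|\Gamma-\bI\|_F^2\le\sum_{\ell\ne\ell'}\iint f_{\ell\ell'}^2\le C$. By \eqref{eq:bi}, $E\hat\bA$ and $\Gamma$ differ only in the blocks $(\ell,\ell')$ with $\ell\ne\ell'$. Bessel's inequality, \eqref{eq:D} and dominated convergence give
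\[
\|E\hat\bA-\Gamma\|_F^2\le\sum_{\ell\neq\ell'}\int_0^1\|D_\ell f_{\ell\ell'}(\cdot,y)\|^2\,dy\to0 .
\]
Let $\hat\Sigma=N^{-1}\sum_i\bz_i\bz_i^\T$. Its expectation is positive semidefinite, with $d+1$ diagonal blocks of bounded norm, so $\|E\hat\Sigma\|\le C$.

Each entry of $\hat\bA$ and $\hat\Sigma$ is an average of independent, uniformly bounded variables. By Hoeffding's inequality, there is an event $\Omega$, determined by the covariates and of probability $1-O(N^{-2})$, on which all these entries are within $C(\log N/N)^{1/2}$ of their means. The dimension $p$ of the matrices is at most $d\max_\ell K_\ell\log N$, and $\max_\ell\alpha_\ell<1/2$. Both deviations thus tend to zero in Frobenius norm on $\Omega$. Since $\hat\bA^{-1}-\bI=\hat\bA^{-1}(\bI-\hat\bA)$, we have on $\Omega$
\begin{equation}\label{eq:good}
\|\hat\bA^{-1}\|\le C,\qquad\|\hat\bA^{-1}-\bI\|_F\le C,\qquad\|\hat\Sigma\|\le C .
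\end{equation}

\subsection{Risk of $\hat m_\ell$}
Let $\theta^*$ have entries $\mu$ and $\theta^*_{\ell k}=\langle\psi_{\ell k},m_\ell\rangle$, and put $g_\ell=m_\ell-\sum_{k<L_\ell}\theta^*_{\ell k}\varphi_k$. By \eqref{eq:bi}, $g_\ell$ is orthogonal to all step functions on the $L_\ell$ intervals. By \eqref{eq:D} and (C1),
\begin{equation}\label{eq:tail}
\sum_{k<L_\ell}(\theta^*_{\ell k}-\theta_{\ell k})^2+\|g_\ell\|^2\le CL_\ell^{-2s_\ell}=o\{\rho_\ell(N)\}.
\end{equation}
Set $\xi=N^{-1}\sum_i\bz_i\varepsilon_i$ and $\zeta=N^{-1}\sum_i\bz_i\sum_\ell g_\ell(X_{i\ell})$. On $\Omega$,
\[
\hat\theta=\theta^*+\xi+\Delta,\qquad\Delta=(\hat\bA^{-1}-\bI)\xi+\hat\bA^{-1}\zeta .
\]
The first entry of $E\zeta$ is zero, and its $(\ell,k)$ entry is $\sum_{\ell'\ne\ell}\iint\psi_{\ell k}(x)f_{\ell\ell'}(x,y)g_{\ell'}(y)\,dy\,dx$. Because $f$ is Lipschitz, $f_{\ell\ell'}(x,\cdot)$ is uniformly within $C/L_{\ell'}$ of a step function. The integral of $f_{\ell\ell'}(x,y)g_{\ell'}(y)$ over $y$ is therefore at most $C\|g_{\ell'}\|/L_{\ell'}$ in absolute value. By Bessel's inequality, $\|E\zeta\|^2\le C\sum_\ell L_\ell^{-2s_\ell-2}\le C/N$. Also,
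\[
E\|\zeta-E\zeta\|^2\le CpN^{-1}\sum_\ell\|g_\ell\|^2\le C/N,
\]
since $p\le N^{1/2}$ and $\|g_\ell\|^2\le CN^{-1/2}$. Given the covariates, $\xi$ has mean zero and covariance $\sigma^2\hat\Sigma/N$. Together with \eqref{eq:good}, these bounds yield $E(\|\Delta\|^2I_\Omega)\le C/N$.

Next, $\xi_{\ell k}$ has mean zero and variance $\sigma^2/(Ne_{\ell N}c_{\ell k}^2)$. This is $v_\ell\{1+o(1)\}$ uniformly in $k\le CK_\ell$, as $L_\ell/K_\ell\to\infty$. Using $1-w_{\ell k}\le\nu_\ell\omega_k^{s_\ell}$ and \eqref{eq:pin},
\[
E\sum_k\{(w_{\ell k}-1)\theta_{\ell k}+w_{\ell k}\xi_{\ell k}\}^2\le Q_\ell\nu_\ell^2+\{1+o(1)\}v_\ell\sum_kw_{\ell k}^2\sim\rho_\ell(e_\ell N).
\]
On $\Omega$, the remaining error before projection has coefficients $w_{\ell k}(\theta^*_{\ell k}-\theta_{\ell k}+\Delta_{\ell k})$. Its mean squared norm is $o\{\rho_\ell(N)\}$ by \eqref{eq:tail} and the bound on $\Delta$. The projection does not increase the loss and bounds it by $4Q_\ell$, so the complement of $\Omega$ contributes $O(N^{-2})$. All bounds are uniform over (C1). This proves \eqref{eq:att} for each vector \eqref{eq:e} with positive entries.

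Since $\cS_-$ contains the singletons, any other vector of the form \eqref{eq:e} is a limit of such vectors with positive entries. It is attained by letting $q$ vary slowly enough with $N$. Decreasing the entries of an attainable vector preserves \eqref{eq:att}, so all of $\cE_-$ is attainable.\qed

\app{B}{Proof of Theorem 1-(ii)}
\subsection{An information bound}
Let each $n_\ell$ be a fixed positive multiple of $N$. Using the nonzero weights in \eqref{eq:w}, define the vector
\[
\bh_\ell(t)=\Big(\sum_kw_{\ell k}^2\Big)^{-1/2}\big(w_{\ell k}\varphi_k(t)\big)_k .
\]
The sine and cosine of a given frequency have the same weight. Hence, by \eqref{eq:pin}, there is a constant $C_h\ge1$ such that
\begin{equation}\label{eq:h}
\|\bh_\ell(t)\|=1,\qquad\|\bh_\ell'(t)\|\le C_hK_\ell,\qquad\int_0^1\langle u,\bh_\ell(t)\rangle^2dt\le\frac{C_h\|u\|^2}{K_\ell}\quad\text{for all }u .
\end{equation}
Let $\bH_\ell$ have rows $\bh_\ell(X_{i\ell})^\T$, $i\in[N]$. The pools of a design form an $N\times J$ zero--one incidence matrix $\bB$ with at most $a$ ones in each row. Write $P_\bB$ for the orthogonal projection on its column space, and put
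\[
I_\ell(\bB)=N^{-1}\|P_\bB\bH_\ell\|_F^2\in[0,1].
\]

\begin{prop}\label{p:info}
Let $\lambda$ be a probability vector on $[d]$ and $\lambda^*=\max_{S\in\cS_+}\sum_{\ell\in S}\lambda_\ell$. If $a=1$ or $J\log N=o(N)$, then
\[
\limsup_{N\to\infty}E\max_\bB\sum_\ell\lambda_\ell I_\ell(\bB)\le\kappa+(1-\kappa)\lambda^* ,
\]
where the maximum is over all such incidence matrices.
\end{prop}

The case $a=1$ is proved in Section~\ref{s:disj}, and the other case in Appendix C. We first deduce the theorem, using the van Trees approach to Pinsker's bound \citep{BL}.

\subsection{From information to risk}\label{s:bayes}
Fix $\gamma>1$. Take a smooth, compactly supported density with second moment less than one and Fisher information at most $\gamma$. Such a density is obtained by smoothly truncating a centered normal density with variance in $(1/\gamma,1)$. Let the $\eta_{\ell k}$ be independent with this density, and consider the prior
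\[
\mu=0,\qquad\theta_{\ell k}=\tau_{\ell k}\eta_{\ell k},\qquad\tau_{\ell k}^2=v_\ell w_{\ell k}/(1-w_{\ell k}).
\]
The numbers $\omega_k^{2s_\ell}\tau_{\ell k}^2$ sum to $Q_\ell$ by \eqref{eq:w}, and each is at most $v_\ell/\nu_\ell^2\le C/K_\ell$. By Hoeffding's inequality, (C1) fails with prior probability $o(N^{-1})$. We may assume $\|\hat m_\ell\|^2\le Q_\ell$, and then the loss is bounded under the prior. Writing $b_\ell$ for the prior average of the risk of $\hat m_\ell$, we get
\begin{equation}\label{eq:supb}
\sup_mE\|\hat m_\ell-m_\ell\|^2\ge b_\ell-o(N^{-1}),\qquad \sup_m\sum_\ell E\|\hat m_\ell-m_\ell\|^2\ge\sum_\ell b_\ell-o(N^{-1}).
\end{equation}

Consider any design, and condition on the covariates and the randomization. Let $\mathbf Y=(Y_1,\ldots,Y_N)^\T$ have mean $\mathbf m$. Apply Gram--Schmidt to the columns of $\bB$ in order, obtaining $u_1,\ldots,u_J$, with $u_j=0$ if column $j$ is in the span of the earlier ones. Observing the assays is equivalent to observing $\tilde Z_j=u_j^\T\mathbf Y$. When $u_j=0$, we replace $\tilde Z_j$ by an independent $N(0,\sigma^2)$ variable.

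The vector $u_j$ is a function of $\tilde Z_1,\ldots,\tilde Z_{j-1}$. By induction, given these variables, the part of the error vector orthogonal to $u_1,\ldots,u_{j-1}$ is isotropic Gaussian on that subspace. Thus $\tilde Z_j$ is conditionally $N(u_j^\T\mathbf m,\sigma^2)$. With $\Phi_{\ell k}=(\varphi_k(X_{i\ell}))_{i\le N}$, the score for $\theta_{\ell k}$ is the sum of martingale differences
\[
\sigma^{-2}\sum_j(u_j^\T\Phi_{\ell k})(\tilde Z_j-u_j^\T\mathbf m).
\]
The Fisher information, averaged over the covariates, the randomization and the prior, is therefore $y_{\ell k}/v_\ell$, where $y_{\ell k}=E\|P_\bB\Phi_{\ell k}\|^2/n_\ell$.

The van Trees inequality \citep{GL} bounds the Bayes mean squared error of a scalar parameter from below by the reciprocal of the sum of the average Fisher information and the Fisher information of the prior. It applies here, since the likelihood is smooth and the prior density is smooth with compact support. Apply it to $\theta_{\ell k}$ given the other coefficients, and then use Jensen's inequality. For $w_{\ell k}>0$ this gives
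\[
E(\hat\theta_{\ell k}-\theta_{\ell k})^2\ge\frac1{y_{\ell k}/v_\ell+\gamma/\tau_{\ell k}^2}\ge\frac{v_\ell}{\gamma}\cdot\frac{w_{\ell k}}{1+w_{\ell k}(y_{\ell k}-1)}\ge\frac{v_\ell}\gamma\{w_{\ell k}+w_{\ell k}^2(1-y_{\ell k})\},
\]
where now $\hat\theta_{\ell k}=\langle\hat m_\ell,\varphi_k\rangle$. Put $t_\ell=EI_\ell(\bB)$, so that $\sum_kw_{\ell k}^2y_{\ell k}=(Nt_\ell/n_\ell)\sum_kw_{\ell k}^2$. Summing over $k$ and using \eqref{eq:pin},
\begin{equation}\label{eq:bayes}
\frac{b_\ell}{\rho_\ell(n_\ell)}\ge\frac1\gamma\left\{1+(1-\alpha_\ell)\Big(1-\frac{Nt_\ell}{n_\ell}\Big)\right\}-o(1),
\end{equation}
uniformly over designs and estimators.

Now suppose that $e$ is attained. Take $n_\ell=e_\ell N$ if $e_\ell>0$, and $n_\ell=N$ otherwise. Since $1-\alpha_\ell>1/2$, relations \eqref{eq:att}, \eqref{eq:supb} and \eqref{eq:bayes} imply $\liminf t_\ell\ge e_\ell\{1-2(\gamma-1)\}$ for every $\ell$. The matrices $\bH_\ell$ do not depend on $\gamma$. Letting $\gamma\downarrow1$, we obtain for every probability vector $\lambda$
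\begin{equation}\label{eq:nec}
\sum_\ell\lambda_\ell e_\ell\le\liminf_{N\to\infty}E\max_\bB\sum_\ell\lambda_\ell I_\ell(\bB).
\end{equation}
By Proposition~\ref{p:info}, $\sum_\ell\lambda_\ell e_\ell\le\kappa+(1-\kappa)\lambda^*$ for all $\lambda$. If $e$ were not in $\cE_+$, a hyperplane would strictly separate it from the closed convex set $\kappa\bone+(1-\kappa)\,\mathrm{conv}\{\bone_S:S\in\cS_+\}-[0,\infty)^d$. The normal vector would be nonnegative, contradicting this inequality. Hence $e\in\cE_+$.\qed

\subsection{Proof of Proposition~\ref{p:info} for disjoint pools}\label{s:disj}
Let $H(x,x')=\sum_\ell\lambda_\ell\langle\bh_\ell(x_\ell),\bh_\ell(x'_\ell)\rangle\le1$. For $b\in[0,1]$, mark the ordered pairs $i\ne i'$ with $H(X_i,X_{i'})>b$, and put $p_b=P\{H(X_1,X_2)>b\}$. Let $M$ be the number of marked pairs, and $M_G$ the number inside a pool $G$. For disjoint nonempty pools,
\[
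N\sum_\ell\lambda_\ell I_\ell(\bB)=\sum_G\frac1{|G|}\sum_{i,i'\in G}H(X_i,X_{i'})\le bN+(1-b)\Big(J+\sum_G\frac{M_G}{|G|}\Big).
\]
Since $M_G\le|G|^2$, the last sum is at most $\sum_GM_G^{1/2}\le(JM)^{1/2}$. Also $EM\le N^2p_b$, so
\begin{equation}\label{eq:pairs}
E\max_\bB\sum_\ell\lambda_\ell I_\ell(\bB)\le b+(1-b)\{J/N+(Jp_b)^{1/2}\}.
\end{equation}
We may suppose $\lambda^*<1$ and take $b=\lambda^*+\epsilon<1$ with $\epsilon>0$. If $H(X_1,X_2)>b$, then $R=\{\ell:\langle\bh_\ell(X_{1\ell}),\bh_\ell(X_{2\ell})\rangle>\epsilon\}$ has $\lambda$-weight above $\lambda^*$, so $R\notin\cS_+=\cR_+$. Condition on $X_1$ and use \eqref{eq:h} and Markov's inequality in each coordinate of $R$. This gives
\[
p_b\le(\max f)\sum_{R\notin\cR_+}\prod_{\ell\in R}\frac{C_h}{\epsilon^2K_\ell}=o(1/J).
\]
Let $N\to\infty$ and then $\epsilon\downarrow0$ in \eqref{eq:pairs}.\qed

\app{C}{Proof of Proposition 1 for overlapping pools}
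Here $J\log N=o(N)$, so $\kappa=0$. We first prove a combinatorial lemma. We then use it to bound how well a fixed list of $J$ vectors, used $a$ at a time, can approximate the $\bh_\ell$. Finally we pass from designs chosen after seeing the data to such fixed lists.

\subsection{A packing lemma}
In the application, $x$ is a discretized covariate vector and $V_j(x)$ is the pool that receives its $j$th aliquot. Condition \eqref{eq:rank} says that $n$ pools can resolve only $O(n)$ values of any one covariate.

\begin{lem}\label{l:pack}
For integers $a\ge1$, $D\ge0$ and a real $C_0\ge1$, there is $C_1\ge1$ with the following property. Let $A\subset[L_1]\times\cdots\times[L_D]$ have $|A|\ge\delta\prod_\ell L_\ell$, where the $L_\ell$ are positive integers and $0<\delta\le1$. Let $V_j:A\to\cV_j$, $j\in\cJ$, be maps, where $1\le|\cJ|\le a$ and $|\cV_j|\le n_j$. Suppose that for all $\ell\in[D]$ and all sets $W_j\subset\cV_j$,
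\begin{equation}\label{eq:rank}
\big|\{x_\ell:\ x\in A,\ V_j(x)\in W_j\text{ for all }j\in\cJ\}\big|\le C_0\sum_{j\in\cJ}|W_j| .
\end{equation}
Then $[D]$ has a partition into possibly empty sets $R_j$, $j\in\cJ$, with
\[
\prod_{\ell\in R_j}L_\ell\le(C_1/\delta)^D\,n_j\qquad\text{for all }j\in\cJ.
\]
\end{lem}

\begin{proof}
We use induction on $D$. The case $D=0$ holds because $A$ is nonempty, so that $n_j\ge1$. For $D\ge1$, order the coordinates so that $L=L_1$ is the largest $L_\ell$. Put
\[
M=\prod_{\ell\ge2}L_\ell,\qquad t=\frac{\delta L}{2^{a+1}aC_0},\qquad p_j=\min(1,t/n_j),\qquad\cJ_0=\{j:n_j>t\},
\]
and write $p_T=\prod_{j\in T}p_j$ and $p=p_{\cJ_0}$. For $T\subset\cJ_0$, call $x\in A$ \emph{$T$-heavy} if more than $Mp_T$ points $x'\in A$ satisfy $x'_1=x_1$ and $V_j(x')=V_j(x)$ for all $j\in T$. No point is $\emptyset$-heavy. Let $A'$ be the set of points that are not $T$-heavy for any $T$.

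\emph{Step 1: at least half of the points are heavy.} Form random sets $W_j$ by keeping each element of $\cV_j$ with probability $p_j$, independently over elements and over $j$. Say that $x\in A'$ survives if $V_j(x)\in W_j$ for all $j$. Let $N_1$ be the number of survivors and $N_2$ the number of distinct first coordinates among them. Let $N_3$ be the number of ordered pairs of survivors, equal pairs included, with the same first coordinate.

We have $EN_1=|A'|p$, and $EN_2\le aC_0t$ by \eqref{eq:rank}. If $T$ is the set of $j\in\cJ_0$ with $V_j(x)=V_j(x')$, then $x,x'\in A'$ both survive with probability $p^2/p_T$. By the definition of $A'$,
\[
EN_3\le|A'|\sum_{T\subset\cJ_0}Mp_T\cdot p^2/p_T\le2^aM|A'|p^2 .
\]
The Cauchy--Schwarz inequality gives $N_1^2\le N_2N_3$, and then $(EN_1)^2\le EN_2\,EN_3$. Therefore
\[
|A'|\le2^aaC_0tM=\delta LM/2\le|A|/2 .
\]

\emph{Step 2: remove the first coordinate and merge some maps.} By Step 1 there is a nonempty $T\subset\cJ_0$ for which at least $2^{-a-1}|A|$ points are $T$-heavy. At least $2^{-a-1}\delta M$ of them share one value of $x_1$. Regard these points as a subset $A^*$ of $[L_2]\times\cdots\times[L_D]$.

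Consider the merged map $V_*=(V_j)_{j\in T}$. Each value that it takes on $A^*$ is taken by more than $Mp_T$ of the at most $M$ points of $A$ with the chosen first coordinate. So on $A^*$ it takes at most
\[
n_*=1/p_T=\prod_{j\in T}(n_j/t)
\]
values. On $A^*$, the maps $V_*$ and $V_j$, $j\notin T$, satisfy \eqref{eq:rank} with $aC_0$ in place of $C_0$, because $n$ values of $V_*$ involve at most $n$ values of each $V_j$, $j\in T$. Let $C_1'$ be the constant for $(a,D-1,aC_0)$ and put $\Lambda'=(2^{a+1}C_1'/\delta)^{D-1}\ge1$. By induction, $\{2,\ldots,D\}$ has a partition into $R_*$ and $R_j$, $j\notin T$, with
\[
\prod_{\ell\in R_*}L_\ell\le\Lambda'n_*,\qquad\prod_{\ell\in R_j}L_\ell\le\Lambda'n_j\quad(j\notin T).
\]

\emph{Step 3: undo the merge.} Put $\Lambda_1=L/t=2^{a+1}aC_0/\delta\ge1$ and $\Lambda=\Lambda'\Lambda_1$. It remains to distribute $R_*\cup\{1\}$ among sets $R_j$, $j\in T$. We know that
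\begin{equation}\label{eq:vol}
\prod_{\ell\in R_*\cup\{1\}}L_\ell\le\Lambda'L\prod_{j\in T}\frac{\Lambda_1n_j}{L}.
\end{equation}
Fix $j_0\in T$ and take the other $j\in T$ in turn. Add unassigned coordinates to $R_j$ one at a time, stopping when none remain or when the next would make $\prod_{\ell\in R_j}L_\ell$ exceed $\Lambda n_j$. At the end, let $R_{j_0}$ hold what is left.

If $R_{j_0}$ is nonempty, then each other $R_j$, $j\in T$, refused a coordinate with $L_\ell\le L$. Its product therefore exceeds $\Lambda n_j/L\ge\Lambda_1n_j/L$. Dividing \eqref{eq:vol} by these products gives $\prod_{\ell\in R_{j_0}}L_\ell\le\Lambda'\Lambda_1n_{j_0}=\Lambda n_{j_0}$. This bound is trivial if $R_{j_0}$ is empty. Finally, $\Lambda\le(C_1/\delta)^D$ for $C_1=2^{a+1}\max(C_1',aC_0)$.
\end{proof}

\subsection{Approximation by a fixed dictionary}
A \emph{dictionary} is an array $U=(U_{j\ell})_{j\in[J],\ell\in[d]}$, where $U_{j\ell}$ is any vector of the same dimension as $\bh_\ell$. For $W\subset[J]$, let $\Pi_{\ell,W}$ be the orthogonal projection on the span of $\{U_{j\ell}:j\in W\}$. Define
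\[
\Psi_U(x)=\max_{|W|\le a}\sum_\ell\lambda_\ell\|\Pi_{\ell,W}\bh_\ell(x_\ell)\|^2\in[0,1].
\]

\begin{lem}\label{l:dict}
$\limsup_N\sup_UE\Psi_U(X_1)\le\lambda^*$, where the supremum is over nonrandom dictionaries.
\end{lem}

\begin{proof}
Fix $\epsilon\in(0,1)$. If $\Psi_U(x)>\lambda^*+\epsilon^2$, then there are $S\notin\cS_+$ and a nonempty $W$ with $|W|\le a$ such that
\begin{equation}\label{eq:wit}
\|\Pi_{\ell,W}\bh_\ell(x_\ell)\|\ge\epsilon\qquad\text{for all }\ell\in S.
\end{equation}
Indeed, for the maximizing $W$, the coordinates satisfying this inequality have $\lambda$-weight above $\lambda^*$. It suffices to show, for each $S\notin\cS_+$, that the probability that \eqref{eq:wit} holds at $X_1$ for some such $W$ tends to zero uniformly in $U$.

Cut axis $\ell\in S$ into $L_\ell=\lceil2C_hK_\ell/\epsilon\rceil$ equal intervals. Let $A\subset\prod_{\ell\in S}[L_\ell]$ be the set of cells containing a point that satisfies \eqref{eq:wit} for some such $W$, and let $\delta=|A|/\prod_{\ell\in S}L_\ell$. The probability in question is at most $\delta\max f$, and we may assume $\delta>0$. For each cell in $A$, choose one such $W$ and list its elements, with repetition if needed, as $V_1,\ldots,V_a\in[J]$.

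We check \eqref{eq:rank}. Given $W_1,\ldots,W_a\subset[J]$, let $W'$ be their union. By \eqref{eq:h},
\[
\int_0^1\|\Pi_{\ell,W'}\bh_\ell(t)\|^2dt\le C_h|W'|/K_\ell .
\]
Each interval counted on the left of \eqref{eq:rank} contains a point where $\|\Pi_{\ell,W'}\bh_\ell\|\ge\epsilon$. By the derivative bound in \eqref{eq:h}, this norm is at least $\epsilon/2$ on the whole interval, which thus contributes at least $\epsilon^2/(4L_\ell)$ to the integral. Hence \eqref{eq:rank} holds with $C_0=12C_h^2/\epsilon^3$.

Lemma~\ref{l:pack} now gives a partition $S=R_1\cup\cdots\cup R_a$ with $K_{R_j}\le\prod_{\ell\in R_j}L_\ell\le(C_1/\delta)^dJ$ for all $j$. Since $S\notin\cS_+$, some $R_j$ is not in $\cR_+$. Therefore
\[
\delta\le C_1\max_{R\notin\cR_+}(J/K_R)^{1/d}\to0 ,
\]
where $C_1$ depends on neither $N$ nor $U$.
\end{proof}

\subsection{From designs to dictionaries}
The next lemma describes a design, for our purposes, by a small part of the data. It uses the leave-one-out device of \citet{FW}, and we apply it as a sample compression scheme in the sense of \citet{LitW}. Let $B_i^\T$ be row $i$ of $\bB$. Given indices $i_1,\ldots,i_n$, regress the vectors $\bh_\ell(X_{i_r\ell})$ on the $B_{i_r}$, $r\in[n]$. Let $U_\ell$ be the least squares coefficient matrix of minimum norm. The rows of $U_1,\ldots,U_d$ form the \emph{fitted dictionary}.

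\begin{lem}\label{l:comp}
For all covariate values, every $\bB$ and every $n\ge1$, there are $i_1,\ldots,i_n\in[N]$ whose fitted dictionary satisfies
\[
\sum_\ell\lambda_\ell I_\ell(\bB)\le N^{-1}\sum_{i=1}^N\Psi_U(X_i)+2J/n .
\]
\end{lem}

\begin{proof}
Draw $i_0,i_1,\ldots,i_n$ independently and uniformly from $[N]$; expectations in this proof refer only to these draws. Fix $\ell$ and write $y=\bh_\ell(X_{i_0\ell})$ and $y^-=U_\ell^\T B_{i_0}$. In the regression on all $n+1$ draws, let $\hat y$ be the fitted value at draw $0$ and $\varrho\in[0,1]$ its leverage.

If the response $y$ at draw $0$ were replaced by $y^-$, then $U_\ell$ would solve the enlarged least squares problem, and the fitted value would be $y^-$. By linearity, $\hat y=y^-+\varrho(y-y^-)$. Hence
\[
\|y-(1-\varrho)y^-\|\le\|y-\hat y\|+\varrho .
\]
Let $W$ be the support of $B_{i_0}$. The vector $(1-\varrho)y^-$ lies in the range of $\Pi_{\ell,W}$, and the distance from $y$ to that range is at most $\|y\|=1$. It follows that
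\[
1-\|\Pi_{\ell,W}y\|^2\le\min\{1,\|y-\hat y\|+\varrho\}^2\le\|y-\hat y\|^2+2\varrho .
\]
The leverages sum to at most $J$, so $E\varrho\le J/(n+1)$ by exchangeability. Likewise, $E\|y-\hat y\|^2$ is the expected mean squared residual in the regression on the $n+1$ draws. Using the least squares coefficients of all $N$ rows as a competitor, this is at most $N^{-1}\|\bH_\ell-P_\bB\bH_\ell\|_F^2=1-I_\ell(\bB)$. Thus $E\|\Pi_{\ell,W}y\|^2\ge I_\ell(\bB)-2J/n$.

The set $W$ is the same for all $\ell$ and has at most $a$ elements. Hence $E\Psi_U(X_{i_0})\ge\sum_\ell\lambda_\ell I_\ell(\bB)-2J/n$. For some value of $(i_1,\ldots,i_n)$, the average over $i_0$ is at least this large.
\end{proof}

To finish the proof of Proposition~\ref{p:info}, choose $n$ with $J/n\to0$ and $n\log N/N\to0$. A fitted dictionary is determined by the list $(i_r,B_{i_r})_{r\le n}$ and the covariates of the listed individuals. The number of possible lists is at most $\{N(J+1)^a\}^n=e^{o(N)}$.

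Fix a list and condition on the covariates of its members. The dictionary is then nonrandom, and the other $X_i$ are independent with density $f$. Given $\epsilon>0$, Hoeffding's inequality shows that
\[
N^{-1}\sum_i\Psi_U(X_i)\le n/N+\sup_{U'}E\Psi_{U'}(X_1)+\epsilon
\]
except with probability $e^{-2N\epsilon^2}$. By the union bound, this holds for all lists at once with probability tending to one. On that event Lemmas~\ref{l:dict} and~\ref{l:comp} give
\[
\max_\bB\sum_\ell\lambda_\ell I_\ell(\bB)\le\lambda^*+\epsilon+o(1).
\]
The left side never exceeds one, and $\epsilon$ is arbitrary. The proposition follows.\qed

\app{D}{Proof of Theorem 2}
\subsection{Part (i)}
Here $\cR_-=\cR_+$ consists of the sets with at most $r$ elements, and $\cS_-=\cS_+$ of those with at most $ar$ elements. Taking $q$ uniform on the sets of size $\min(d,ar)$ shows that $e^*\bone\in\cE_-$. Theorem~\ref{th:main}-(i) gives the upper bound.

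For the lower bound, take $n_\ell=e^*N$ and $\lambda_\ell=1/d$ in Appendix B. Proposition~\ref{p:info} gives $\sum_\ell t_\ell\le de^*+o(1)$, uniformly over designs. Summing \eqref{eq:bayes} over $\ell$ yields $\sum_\ell b_\ell\ge\{d/\gamma-o(1)\}\rho_1(e^*N)$. Apply \eqref{eq:supb} and let $\gamma\downarrow1$.\qed

\subsection{Part (ii)}
If $K_{[d]}=o(J)$, then $[d]\in\cR_-$ and Theorem~\ref{th:main}-(i) applies. Otherwise $J\le CK_{[d]}$ along a subsequence. Take $n_\ell=N$ and $\lambda_\ell=1/d$ in Appendix B.

For $n\ge1$ and $0\le u\le1/2$,
\[
n^{-1}\sum_{q=1}^n\{1-\cos(2\pi qu)\}\ge\tfrac12\min(1,n^2u^2).
\]
For $u\le1/(2n)$ this follows from $1-\cos(2\pi qu)\ge8q^2u^2$. For larger $u$ it follows from $\sum_{q\le n}\cos(2\pi qu)\le1/\{2\sin(\pi u)\}\le1/(4u)<n/2$.

Let $u$ be the distance from $t-t'$ to the nearest integer. Then $\langle\bh_\ell(t),\bh_\ell(t')\rangle$ is the average of $\cos(\omega_ku)$ with weights $w_{\ell k}^2$. By \eqref{eq:pin}, $w_{\ell k}\ge1/2$ for the first $n\asymp K_\ell$ frequencies. So for some constant $c_0\in(0,1)$,
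\[
1-\langle\bh_\ell(t),\bh_\ell(t')\rangle\ge c_0\min(1,K_\ell^2u^2).
\]
Fix $\delta\in(0,1)$ and let $b=1-c_0\delta^2/d$. If $H(X_1,X_2)>b$, then in every coordinate $\ell$ the two points are within $\delta/K_\ell$ of each other modulo one. Thus $p_b\le(\max f)(2\delta)^d/K_{[d]}$. For small $\delta$ we have $(Jp_b)^{1/2}\le(1-\kappa)/2$ along the subsequence. By \eqref{eq:pairs}, the right side of \eqref{eq:nec} is then at most $b+(1-b)(1+\kappa)/2<1$. Hence $\bone$ is not attainable.\qed

\subsection{Part (iii)}
If $N^{\beta_a}=o(J)$, then every part of an optimal partition lies in $\cR_-$. So $[d]\in\cS_-$, all singletons lie in $\cR_-$, and Theorem~\ref{th:main}-(i) applies. If $J=o(N^{\beta_a})$, then every partition of $[d]$ into $a$ parts has a part outside $\cR_+$. Since $\cR_+$ is closed under taking subsets, every $S\in\cS_+$ has at most $d-1$ elements. When also $J\log N=o(N)$, we have $\kappa=0$, and Theorem~\ref{th:main}-(ii) gives $\sum_\ell e_\ell\le d-1$.\qed

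\end{document}
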